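\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\G}{\mathcal G}
\newcommand{\Hh}{\mathcal H}
\newcommand{\A}{\mathbf A}
\newcommand{\best}{\operatorname{best}}

\begin{document}
\title{Exact Weight-Balancing Over Digraphs With One-Bit Broadcasts in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee, Michelusi and Scutari showed that anonymous nodes, broadcasting a prescribed number of bits per slot over a strongly connected digraph, can drive the weight imbalance to zero at rate $O(1/k)$. We prove that in the same model the imbalance can be made exactly zero, in time nearly linear in the number of edges. With $N$ nodes, $m$ edges and one bit per slot, a deterministic algorithm reaches balanced integer weights in $O(m\log(eN^2/m))$ slots and then falls silent. On digraphs defined by transmission ranges in the plane, however dense, it needs $O(N\log N)$ slots, and we prove a matching lower bound. The analysis follows the information that broadcasts reveal about the unknown network, and shows that little of it is lost at each hop. The local computations are exhaustive searches. With private random bits, polynomial computations and $O(N\log N)$ expected slots suffice on every strongly connected digraph, which is optimal up to the logarithm. As an application, arbitrary real values are averaged deterministically at a geometric rate, without global knowledge.
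\end{abstract}

\begin{IEEEkeywords}
Weight-balancing, average consensus, anonymous network, finite-time convergence, communication complexity.
\end{IEEEkeywords}

\section{Introduction}
Many protocols for averaging and coordination work on a directed network only if its edge weights are \emph{balanced}, meaning that every node receives as much weight as it emits \cite{OM}. Directed networks are typical of radio systems whose transmitters have unequal ranges. A node of such a system can only broadcast, cannot count on hearing the nodes that hear it, and has a small bit budget.

This paper asks how many slots it takes to balance a digraph under these restrictions, when nodes have no identifiers and know only their own degrees.

\subsection{Related works}
\noindent\textbf{Distributed weight-balancing} in finite time is possible with unicast messages whose length is not prescribed \cite{GC,RCH}, or with two-way links \cite{RH,HDR}. Real-valued broadcasts give geometric convergence \cite{RCH}. The closest work is that of Lee, Michelusi and Scutari \cite{LMS}, who introduced the setting studied here. They prove that the weights stay bounded and converge to a balanced matrix, and that the total imbalance after $k$ slots is $O(1/k)$. Their analysis allows up to $N^{2N-2}$ updates between two decreases of the imbalance. We know of no better published guarantee in this setting; see Table~\ref{tab}.

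A stronger benchmark can be derived from the minimal-polynomial method \cite{SH,CRJH}, which was designed for real-valued messages. Run in exact integer arithmetic with numbers sent bit by bit, it balances a digraph in $O(N^2\log N)$ slots. We record this in P.\ref{prop:alg}. Its bound is quadratic even for bounded degrees.

\noindent\textbf{Distributed average consensus} is solved in \cite{LMS} with a mean square error bound of at best $O(1/k)$, provided that the average lies in a known interval. Later quantized methods for unbalanced digraphs converge linearly \cite{XWYX} or adapt the quantization interval \cite{MORC}. Their parameters depend on global quantities, such as the spectrum, size or diameter of the network.

\noindent\textbf{Computation in anonymous networks} rests on views and coverings \cite{Ang,YK,Nor,BV}; for directed broadcast see \cite{HT,CL}. With unbounded messages, a linear number of rounds suffices even for counting in directed dynamic networks with a leader \cite{DV}. With one-bit messages, the algorithms of \cite{BDV,OneLog} take about $N^3$ rounds. They treat undirected dynamic networks, so their model and ours are incomparable. Reconstructing a graph at a cost governed by the size of its class was studied in \cite{MPRT}, for the congested clique, where all pairs of nodes communicate directly.

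\begin{table*}[t]
\centering
\caption{Weight-balancing with one bit per slot, one-way broadcast, no identifiers and no global knowledge}
\label{tab}
\begin{tabular}{|l|l|l|l|l|}
\hline
Reference & Type & All digraphs & Range digraphs & Local computation\\ \hline
\cite{LMS} & deterministic & imbalance $O(1/k)$ & imbalance $O(1/k)$ & elementary\\ \hline
P.\ref{prop:alg}, after \cite{SH,CRJH} & deterministic & exact in $O(N^2\log N)$ & exact in $O(N^2\log N)$ & polynomial\\ \hline
T.\ref{thm:wb} & deterministic & exact in $O(m\log(eN^2/m))$ & exact in $O(N\log N)$ & exhaustive search\\ \hline
T.\ref{thm:low}(b), lower bound & deterministic & $\Omega(N\log N)$ & $\Omega(N\log N)$ & any\\ \hline
T.\ref{thm:rand} & randomized & exact in $O(N\log N)$ & exact in $O(N\log N)$ & polynomial\\ \hline
T.\ref{thm:low}(c), lower bound & randomized & $\Omega(N)$ & -- & any\\ \hline
\end{tabular}
\end{table*}

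\subsection{Summary of the main contributions}
We quote the bounds for one bit per slot. The theorems cover any prescribed number of bits.

\noindent\textbf{1) Exact quantized weight-balancing:} The main result, T.\ref{thm:wb}, replaces the rate $O(1/k)$ by exact balance after $O(m\log(eN^2/m))$ slots. This is $O(N\log N)$ when $m=O(N)$, and it is always $O(N^2)$. The same algorithm takes $O(N\log N)$ slots on the radio networks described above, without being told that the network is of this kind. The proof has three ingredients.
\begin{enumerate}
\item[i)] All possible networks receive a prior mass. Each broadcast either reveals everything its sender has observed, or removes a constant fraction of the mass consistent with the sender's past broadcasts. This adapts the halving method of online learning \cite{Lit,LW}.
\item[ii)] A node that is still withholding something must have revealed information at a constant rate, up to a loss of $O(\log N)$ bits per hop. The description of the network is therefore paid for once, and not again at every relay. This is the main new step. It is an information-theoretic analogue of Topkis's pipelining argument for tokens \cite{Top}, and it needs no identifiers.
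\item[iii)] The prior has a light tail, so no bound on $N$ is needed and transmissions eventually stop.
\end{enumerate}

\noindent\textbf{2) Lower bounds and randomization:} Every deterministic algorithm that balances all digraphs has the same limit up to scale. We deduce that $\Omega(N\log N)$ slots are necessary, even for radio networks on a line (T.\ref{thm:low}). Random bits give access to other solutions, with weights at most $2m+1$, in $O(N\log N)$ expected slots on every digraph (T.\ref{thm:rand}).

\noindent\textbf{3) Quantized average consensus:} Integer values are averaged exactly in finite time. For arbitrary real values the error is eventually $2^{-\Omega(k/(N\log^2N))}$ (T.\ref{thm:ac}).

Section~\ref{sec:not} fixes notation and Section~\ref{sec:alg} states the algorithms. Sections~\ref{sec:wb} and~\ref{sec:ac} analyze them, and Section~\ref{sec:con} lists what remains open. Auxiliary proofs are in the appendices.

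\section{Notation and Background}\label{sec:not}
\subsection{Notation}
Logarithms are to base $2$, and $\{\!\{\cdot\}\!\}$ denotes a multiset. The constants in $O(\cdot)$ and $\Omega(\cdot)$ in our results are absolute. As in \cite{LMS}, the letters A, L, P, C and T abbreviate Assumption, Lemma, Proposition, Corollary and Theorem.

\subsection{Basic graph-related definitions}
Every digraph $\G=(\mathcal V,\mathcal E)$ below is strongly connected, has no loops or parallel edges, and has $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. We put $m=|\mathcal E|$. An edge $(j,i)$ means that $i$ hears $j$. Node $i$ has in-neighbors $\mathcal N_i^-$, in-degree $d_i^-$ and out-degree $d_i^+$.

\begin{definition}[Balanced weights]
A weight matrix $\A$ has $a_{ij}>0$ if $(j,i)\in\mathcal E$ and $a_{ij}=0$ otherwise. Its imbalance is $\mathbf b=(\A-\A^\top)\mathbf 1$. It is balanced if $\mathbf b=\mathbf 0$.
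\end{definition}

If all edges leaving $j$ carry the same weight $a_j$, balance means
\begin{equation}\label{eq:bal}
d_i^+a_i=\sum_{j\in\mathcal N_i^-}a_j,\qquad i\in\mathcal V.
\end{equation}
By the matrix-tree theorem \cite{Tut}, the solutions of \eqref{eq:bal} are the multiples of the vector whose $i$th entry counts the spanning trees directed towards $i$. These entries lie in $[1,N^N]$. Hence \eqref{eq:bal} has a unique positive integer solution $\mathbf a^*(\G)$ with greatest common divisor $1$, and
\begin{equation}\label{eq:size}
1\le a_i^*(\G)\le N^N .
\end{equation}
Let $\A^*(\G)$ be the corresponding balanced matrix.

\begin{definition}[Range digraph]
$\G$ is a range digraph if there are points $p_i\in\mathbb R^2$ and ranges $\rho_i>0$ such that, for $i\ne j$, $(i,j)\in\mathcal E$ exactly when $\|p_i-p_j\|\le\rho_i$.
\end{definition}

A \emph{network} $\Hh=(\G,\mathbf x)$ is a digraph with labels $\mathbf x\in\mathbb Z^N$, whose average we denote by $\bar x(\Hh)$. Labels serve only for consensus; for weight-balancing take $\mathbf x=\mathbf 0$. A \emph{candidate} is a pair $(\Hh,v)$ formed by a network and one of its nodes.

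\begin{definition}[Views and twins]
The views of node $i$ are $V_i^0=(x_i,d_i^+)$ and
$V_i^{r+1}=(V_i^0,\{\!\{V_j^r:j\in\mathcal N_i^-\}\!\})$.
Two candidates are twins if their views agree at every depth $r$.
\end{definition}

The next lemma collects known facts \cite{Nor,BV,CL}. A proof is included in Appendix~\ref{app:wb}.

\begin{lemma}\label{lem:twin}
Let $\Hh=(\G,\mathbf x)$ and $\Hh'=(\G',\mathbf x')$ have at most $n$ nodes each. If $(\Hh,v)$ and $(\Hh',v')$ have the same view at depth $2n$, they are twins. If they are twins, then $a_v^*(\G)=a_{v'}^*(\G')$ and $\bar x(\Hh)=\bar x(\Hh')$.
\end{lemma}

\section{Summary of the Proposed Algorithms}\label{sec:alg}
\subsection{System model and problem formulation}
We use the model of \cite{LMS}. All nodes run the same program in synchronous slots $0,1,\dots$, and time $k$ is the instant just before slot $k$. A node knows its degrees and its input. It can tell its in-links apart, through an arbitrary local numbering. In every slot it broadcasts one of
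\[
Q=2^B
\]
symbols to all its out-neighbors, where the integer $B\ge1$ is prescribed. At time $k$, node $i$ outputs a weight $a_{ij}(k)$ for each in-link. An algorithm has \emph{settled by time $T$} if $\A(k)$ is one and the same balanced matrix for all $k\ge T$.

For average consensus, node $i$ has an input $y_i(0)\in\mathbb R$ and outputs estimates $y_i(k)$ of $\bar y=N^{-1}\sum_iy_i(0)$.

The schedules of \cite{LMS} also allow common idle slots, provided that each window of $W$ slots has one in which every node may send a bit. Our results apply to them by taking $B=1$ and skipping idle slots, at the price of a factor $O(W)$ in time.

\subsection{Distributed quantized weight-balancing}
Let $\sigma_i(k)$ be the \emph{word} of $k$ symbols that node $i$ has sent by time $k$. Its \emph{observation} is
\[
o_i(k)=\big(x_i,\ d_i^+,\ \{\!\{\sigma_j(k):j\in\mathcal N_i^-\}\!\}\big).
\]
For a candidate $\omega=(\Hh,v)$, let $\sigma_\omega(k)$ and $o_\omega(k)$ be the word and observation of $v$ when the algorithm is run on $\Hh$.

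The program contains a function $\ell$, specified in Section~\ref{sec:wb}, that gives every network a description length. A candidate $\omega=(\Hh,v)$ has length $\ell(\Hh)$ and \emph{mass}
\[
\mu(\omega)=8^{-\ell(\Hh)} .
\]
The mass of a set is the sum of the masses of its elements. Let $\mathcal C_k$ be the finite set of candidates of length at most $Bk$. For a word $\sigma$ of $k$ symbols, let $\best(\sigma)$ be a candidate of least length among the $\omega\in\mathcal C_k$ with $\sigma_\omega(k)=\sigma$. Ties between candidates, or between groups of equal mass below, are broken by a fixed computable order.

Algorithm~\ref{alg:wb} is an adaptive quantizer for the observation. Its cells depend only on the sender's word, so every listener can reconstruct them. The definition is not circular: the rule for slot $k$ simulates finitely many networks under the rules for slots $0,\dots,k-1$.

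\begin{algorithm}[t]
\caption{Exact Quantized Weight-Balancing}\label{alg:wb}
At time $k=0,1,\dots$, node $i$ does the following.

\texttt{(WB.1)} List the $\omega\in\mathcal C_k$ with $\sigma_\omega(k)=\sigma_i(k)$. Divide them into \emph{groups} according to $o_\omega(k)$.

\texttt{(WB.2)} Start with empty bins $0,\dots,Q-1$. Take the groups from heaviest to lightest, and put each in the currently lightest bin. Call the bin that is lightest at the end the \emph{default} bin. Among equally light bins, use the lowest index.

\texttt{(WB.3)} If some group has observation $o_i(k)$, broadcast the index of its bin. Otherwise broadcast the index of the default bin.

\texttt{(WB.4)} For each $j\in\mathcal N_i^-$, let $((\G',\mathbf x'),v)=\best(\sigma_j(k))$ and output $a_{ij}(k)=a_v^*(\G')$. Output $1$ if there is no such candidate.
\end{algorithm}

Algorithm~\ref{alg:rand} is the randomized alternative. It builds two spanning trees by flooding and then uses the classical fact that a sum of closed walks is balanced. In epoch $s$, a \emph{frame} consists of $\lceil16s/B\rceil$ slots. This is enough for three names, two $s$-bit degrees and two flags. Degrees that do not fit are truncated.

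\begin{algorithm}[t]
\caption{Randomized Exact Weight-Balancing}\label{alg:rand}
All weights start at $1$. Each node has a private sequence of fair bits. In epoch $s=1,2,\dots$, its \emph{name} consists of the first $4s$ of them. Simultaneous messages are processed in the order of the in-links.

\texttt{(R.1)} For $2^s$ frames, node $i$ sends its name and the largest name it has seen. It stores in $\mathrm{pred}(i)$ the name of the in-neighbor that caused the last increase. A node that sees no name larger than its own is a \emph{root}.

\texttt{(R.2)} Node $i$ starts a list with its \emph{record}: its name, $\mathrm{pred}(i)$, $d_i^+$, $d_i^-$, and a blank field $\mathrm{succ}(i)$. For $2^{s+1}$ frames it sends its oldest unsent record, if any. On receiving a record with a new name, it appends it, writing its own name in the $\mathrm{succ}$ field if that field is blank.

\texttt{(R.3)} For $2^{s+1}$ frames, a root sends its list, one record per frame. Other nodes forward each of these records once, oldest first.

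\texttt{(R.4)} If the $\mathrm{pred}$ and $\mathrm{succ}$ fields of this list do not describe two trees, keep the weights. Otherwise let $\pi_u^{\rm out}$ be the $\mathrm{pred}$-path from the root to $u$, and $\pi_u^{\rm in}$ the $\mathrm{succ}$-path from $u$ to the root. Set
\begin{equation}\label{eq:walk}
a_{ij}=1+\sum_{u:(j,i)\in\pi_u^{\rm out}}d_u^++\sum_{u:(j,i)\in\pi_u^{\rm in}}d_u^- .
\end{equation}
\end{algorithm}

\subsection{Distributed quantized average consensus}
During Algorithm~\ref{alg:wb}, let $z_i(k)$ be the average label of the network in $\best(\sigma_i(k))$, or $0$ if that candidate does not exist. For integer inputs we use the inputs as labels and output $z_i(k)$.

Real inputs must be rounded, and the affordable precision depends on the unknown $N$. Algorithm~\ref{alg:ac} tries the guesses $N\le2^u$ and combines the answers by intersecting intervals, in the manner of Lepski's method \cite{Lep}.

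\begin{algorithm}[t]
\caption{Quantized Average Consensus}\label{alg:ac}
In epoch $s=1,2,\dots$, node $i$ does the following.

\texttt{(AC.1)} For $u=1,\dots,s$, put $p_u=\lfloor B2^{s-u}/(152u^2)\rfloor$. Run Algorithm~\ref{alg:wb} afresh for $\lceil2^s/u^2\rceil$ slots with label $x_i=\lfloor2^{p_u}y_i(0)\rfloor$. If $z$ is the final value of $z_i$, set $J_u=[2^{-p_u}z,\,2^{-p_u}(z+1)]$.

\texttt{(AC.2)} Find the least $v$ with $J_v\cap\dots\cap J_s\ne\emptyset$. Output the left endpoint of this intersection until the next epoch ends.
\end{algorithm}

\section{Distributed Quantized Weight-Balancing}\label{sec:wb}
The only assumption concerns the design parameter $\ell$. It places no restriction on the network.

\begin{assumption}\label{as:len}
The function $\ell$ is integer-valued and satisfies
\[
\sum_{\Hh}2^{-\ell(\Hh)}\le1,\qquad \ell(\Hh)\ge N(B+\log N),
\]
where $N$ is the number of nodes of $\Hh$. Given $h$, the networks of length at most $h$ can be listed effectively, with their lengths.
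\end{assumption}

Our standard choice is as follows. Let $\beta(\G)=\log\binom{N(N-1)}{m}$, except that for range digraphs $\beta(\G)$ is the smaller of this number and $3N\log(8N)$. Put
\begin{align}
\ell_0(\G,\mathbf x)={}&\lceil\beta(\G)+N(B+\log N)\rceil\nonumber\\
&+\sum_{i}\big(2\lfloor\log(|x_i|+1)\rfloor+2\big).\label{eq:l0}
\end{align}

\begin{lemma}\label{lem:len}
The function $\ell_0$ satisfies A.\ref{as:len}. Moreover, $\ell_0(\G,\mathbf 0)=O(NB+m\log(eN^2/m))$ for every digraph, and $\ell_0(\G,\mathbf 0)=O(NB+N\log N)$ for range digraphs.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:wb}.\end{IEEEproof}

\begin{theorem}\label{thm:wb}
Run Algorithm~\ref{alg:wb} under A.\ref{as:len} on any network $\Hh=(\G,\mathbf x)$. Let $h=\ell(\Hh)$ and $T=38h/B$. Then:
\begin{enumerate}
\item[(a)] $\A(k)=\A^*(\G)$, and hence $\mathbf b(k)=\mathbf 0$, for all $k\ge T$;
\item[(b)] every node sends the symbol $0$ in every slot $k\ge T$;
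\item[(c)] at all times, every edge weight is an integer in $[1,2^h]$.
\end{enumerate}
In particular, for $\ell=\ell_0$ and $\mathbf x=\mathbf 0$,
\[
T=O\Big(N+\frac mB\log\frac{eN^2}{m}\Big),
\]
and $T=O(N+(N\log N)/B)$ if $\G$ is a range digraph.
\end{theorem}

If the symbol $0$ is realized by not transmitting, (b) says that the network falls silent. The nodes keep listening; they do not detect that they have finished.

\subsection{Proof of Theorem~\ref{thm:wb}}
\textbf{Step 1} shows that in each slot a node either discloses its observation or shrinks the set of candidates that explain its word. \textbf{Step 2} chains these events along paths of the digraph. \textbf{Step 3} concludes that, by time $T$, only twins and a negligible remainder survive.

We first set up the quantities involved. Call a candidate \emph{short} if its length is at most $4h$, and \emph{long} otherwise. Let $n$ be the largest number of nodes of a short candidate. By A.\ref{as:len},
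\begin{equation}\label{eq:n}
N\le n,\qquad n(B+\log n)\le4h .
\end{equation}
Each true candidate $(\Hh,i)$ has mass $w=2^{-3h}$. A network $\Hh'$ has at most $2^{\ell(\Hh')}$ nodes, so the total mass $\eta$ of the long candidates satisfies
\begin{equation}\label{eq:tail}
\eta\le\sum_{\ell(\Hh')>4h}4^{-\ell(\Hh')}\le2^{-4h}\le\frac{w}{4(Q+1)} .
\end{equation}
The last inequality uses $h\ge2(B+1)$, which gives $2^h\ge4Q^2\ge4(Q+1)$. Put $k_0=\lceil4h/B\rceil$. For $k\ge k_0$, the set $\mathcal C_k$ contains all short candidates.

Define the following sets of candidates of arbitrary length:
\begin{align*}
P_i(k)&=\{\omega:\sigma_\omega(k)=\sigma_i(k)\},\\
K_i(k)&=\{\omega:o_\omega(k)=o_i(k)\}.
\end{align*}
They represent what node $i$ has made public and what it knows. The observation at time $k$ determines all earlier observations, by truncating words. It therefore determines the symbols sent in slots $0,\dots,k$, and
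\begin{equation}\label{eq:nest}
(\Hh,i)\in K_i(k)\subseteq P_i(k+1)\subseteq P_i(k).
\end{equation}
The total mass of all candidates is at most $1$. Thus the \emph{published information} $I_i(k)=-\log\mu(P_i(k))$ satisfies
\begin{equation}\label{eq:I}
0\le I_i(k)\le3h .
\end{equation}

\noindent\textbf{Step 1:} We distinguish two kinds of slots.

\begin{definition}[Disclosure event]
Node $i$ discloses in slot $k$ if $P_i(k+1)=K_i(k)$.
\end{definition}

\begin{lemma}\label{lem:step}
If $k\ge k_0$ and node $i$ does not disclose in slot $k$, then $I_i(k+1)\ge I_i(k)+B/3$.
\end{lemma}
\begin{IEEEproof}
All candidates in $P_i(k)$ construct the same groups and bins. Suppose that the bin announced by $i$ holds a single group and is not the default bin. Then it is announced exactly by the candidates with observation $o_i(k)$, which is a disclosure. So the announced bin is the default bin or holds at least two groups.

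Let $M=\mu(P_i(k))$. The default bin has mass at most $M/Q\le2M/(Q+1)$. For a bin with at least two groups, let $\alpha$ be the mass of its last group and $\gamma$ the mass of the bin just before that group was added. The order of insertion gives $\alpha\le\gamma$. At that moment every bin had mass at least $\gamma$, so $M\ge Q\gamma+\alpha$. Hence
\[
(Q+1)(\alpha+\gamma)\le2(Q\gamma+\alpha)\le2M .
\]

In both cases, $P_i(k+1)\cap\mathcal C_k$ has mass at most $2M/(Q+1)$. The remaining members of $P_i(k+1)$ are long. Using \eqref{eq:tail} and $w\le M$,
\[
\mu(P_i(k+1))\le\frac{9M}{4(Q+1)}\le Q^{-1/3}M .
\]
The last inequality holds because $(Q+1)Q^{-1/3}$ is increasing for $Q\ge2$ and exceeds $9/4$ at $Q=2$.
\end{IEEEproof}

\noindent\textbf{Step 2:} A node knows almost as much as any of its in-neighbors has published. The only loss comes from moving the distinguished node of a candidate along an edge.

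\begin{lemma}\label{lem:hop}
If $j\in\mathcal N_i^-$, then $\mu(K_i(k))\le n\,\mu(P_j(k))$ for all $k$.
\end{lemma}
\begin{IEEEproof}
If $(\Hh',i')\in K_i(k)$, then $i'$ has an in-neighbor $j'$ with word $\sigma_j(k)$. Map $(\Hh',i')$ to one such $(\Hh',j')\in P_j(k)$. This map preserves mass. On short candidates it is at most $(n-1)$-to-one, since $j'$ has at most $n-1$ out-neighbors. The long candidates contribute at most $\eta\le w\le\mu(P_j(k))$.
\end{IEEEproof}

Say that node $i$ \emph{has published depth $r$} at time $k$ if every candidate in $P_i(k)$ has the view $V_i^r$ at depth $r$.

\begin{proposition}[Pipelining]\label{prop:pipe}
If $k\ge k_0$ and node $i$ has not published depth $r$ at time $k$, then
\begin{equation}\label{eq:pipe}
I_i(k)\ge\frac B3(k-k_0)-r\Big(\frac B3+\log n\Big).
\end{equation}
\end{proposition}
\begin{IEEEproof}
We use induction on $r$, for all $i$ and $k$ at once. If $i$ does not disclose in any of the slots $k_0,\dots,k-1$, then L.\ref{lem:step} gives $I_i(k)\ge(B/3)(k-k_0)$, and \eqref{eq:pipe} follows.

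Otherwise let $\tau$ be the last of these slots in which $i$ discloses. Choose $(\Hh',i')\in P_i(k)$ with $V_{i'}^r\ne V_i^r$. By \eqref{eq:nest}, this candidate lies in $P_i(\tau+1)=K_i(\tau)$. So $i'$ and $i$ have the same label and out-degree. This forces $r\ge1$, and in particular the case $r=0$ is complete.

Equality of the observations also gives a bijection $j\mapsto j'$ from the in-neighbors of $i$ to those of $i'$ that preserves words at time $\tau$. Since $V_{i'}^r\ne V_i^r$, some pair has $V_{j'}^{r-1}\ne V_j^{r-1}$. As $(\Hh',j')\in P_j(\tau)$, node $j$ has not published depth $r-1$ at time $\tau$. The induction hypothesis gives
\[
I_j(\tau)\ge\frac B3(\tau-k_0)-(r-1)\Big(\frac B3+\log n\Big).
\]
The disclosure in slot $\tau$ and L.\ref{lem:hop} give
\[
I_i(\tau+1)\ge I_j(\tau)-\log n .
\]
Node $i$ does not disclose in slots $\tau+1,\dots,k-1$, so L.\ref{lem:step} gives
\[
I_i(k)\ge I_i(\tau+1)+\frac B3(k-\tau-1).
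\]
Adding the three inequalities proves \eqref{eq:pipe}.
\end{IEEEproof}

\noindent\textbf{Step 3:} The growth in \eqref{eq:pipe} cannot last, because of \eqref{eq:I}.

\begin{corollary}\label{cor:twin}
For $k\ge T$, every short candidate in $P_i(k)$ is a twin of $(\Hh,i)$. In particular, so is $\best(\sigma_i(k))$.
\end{corollary}
\begin{IEEEproof}
Since $h/B\ge2$, we have $k_0<5h/B$. Suppose that $P_i(k)$ contains a short candidate that is not a twin. By L.\ref{lem:twin}, node $i$ has not published depth $2n$. Then \eqref{eq:n}, \eqref{eq:I} and \eqref{eq:pipe} yield
\[
3h\ge\frac B3(k-k_0)-8h .
\]
So $k\le k_0+33h/B<T$, a contradiction. Finally, $(\Hh,i)$ belongs to $\mathcal C_k\cap P_i(k)$. Hence $\best(\sigma_i(k))$ exists and has length at most $h$, so it is short.
\end{IEEEproof}

\noindent\textbf{Proof of statement (a):} For $k\ge T$, C.\ref{cor:twin} and L.\ref{lem:twin} show that \texttt{WB.4} outputs $a_{ij}(k)=a_j^*(\G)$.

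\noindent\textbf{Proof of statement (b):} If the word at time $k$ is a function of the view at depth $k$, then the observation at time $k$ and the word at time $k+1$ are functions of the view at depth $k+1$. By induction, twins always have equal observations.

Let $k\ge T$. The group with observation $o_i(k)$ contains $(\Hh,i)$, so its mass is at least $w$. No other group contains a twin. By C.\ref{cor:twin}, every other group consists of long candidates and has mass at most $\eta<w$. The group of node $i$ is therefore placed first, in bin $0$.

\noindent\textbf{Proof of statement (c):} A candidate selected in \texttt{WB.4} has length at most $h$. Indeed, if $Bk<h$ this holds throughout $\mathcal C_k$, and otherwise the true candidate is eligible. If the selected network has $N'$ nodes, \eqref{eq:size} and A.\ref{as:len} bound the output by $2^{N'\log N'}\le2^h$.

The explicit bounds on $T$ follow from L.\ref{lem:len}.\hfill$\blacksquare$

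\subsection{Lower bounds}
Call a deterministic algorithm \emph{convergent} if $\A(k)$ tends to a balanced weight matrix on every digraph, for every numbering of the in-links. This is the guarantee proved in \cite{LMS}. We do not require that the edges leaving a node have equal weights.

\begin{theorem}\label{thm:low}
\begin{enumerate}
\item[(a)] On every digraph $\G$, the limit of a convergent algorithm is a positive multiple of $\A^*(\G)$.
\item[(b)] Let $N\ge17$ and $n=\lfloor(N-1)/4\rfloor$. If a convergent algorithm settles by an integer time $T$ on all range digraphs with $N$ nodes, then
\[
T\ge\frac{n-1}{2B}\log\frac n2 .
\]
On some of these digraphs, the ratio of its largest to its smallest limit weight exceeds $(2n-2)^{n-1}/n$.
\item[(c)] For $N\ge5$ there is a digraph with $N$ nodes and $N+1$ edges with the following property. For every algorithm, even with private randomness and unbounded messages, and every $k<\lfloor(N-2)/3\rfloor$, the probability that $\A(k)$ is balanced is at most $1/3$.
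\end{enumerate}
\end{theorem}

For $1\le B\le\log N$, the best worst-case settling time of a convergent algorithm on range digraphs is thus $\Theta((N\log N)/B)$. Statement (a) uses a covering argument in the tradition of \cite{Ang,BV,HT}. Statement (b) forces a long number through a narrow cut, an idea used for stationary probabilities by Sami and Twigg \cite{ST}.

\noindent\textbf{Proof of statement (a):} Let $\A$ be the limit on $\G$, and let $v\ne v'$ be out-neighbors of a node $u$. Take two copies of $\G$, with nodes $i^0$ and $i^1$. Replace the edge $(u^1,v^1)$ by $(u^0,v^1)$, and the edge $(u^0,v'^0)$ by $(u^1,v'^0)$. Keep the numbering of the in-links. All degrees are unchanged.

The new digraph is strongly connected. A shortest path from $i$ to $u$ in $\G$ uses no edge leaving $u$, so $i^c$ reaches $u^c$ for $c=0,1$. The two new edges then show that $u^0$ and $u^1$ reach each other. For $i\ne u$, take a shortest path $u,j,\dots,i$ in $\G$. The node $j^c$ hears some copy of $u$, and the rest of the path survives in copy $c$.

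By induction on time, both copies of every node send the same symbols and output the same weights as the original. In the limit, $u^0$ therefore has the same incoming weight as $u$. Its outgoing weight exceeds that of $u$ by $a_{vu}-a_{v'u}$. Both limits are balanced, so $a_{vu}=a_{v'u}$. Hence $\A$ comes from a positive solution of \eqref{eq:bal}.

\noindent\textbf{Proof of statement (b):} Let $q=N-n-1\ge3n$. Place $N$ nodes on a line as follows.
\begin{itemize}
\item An observer is at $-6$, with range $5$.
\item There are $q$ fillers, at $-1/q,-2/q,\dots,-1$. The filler at $-1$, called $c_0$, has range $5$. The others have range $1$.
\item Node $c_1$ is at $4$, with range $10$.
\item For $2\le t\le n$, node $c_t$ is at $2^{t+1}$, with range $2^{t+1}+\kappa_t/q$, where $\kappa_t\in\{0,\dots,q\}$.
\end{itemize}
The fillers hear each other. The observer hears exactly $c_0$ and $c_1$, and is heard only by $c_0$. For $1\le t\le n$, node $c_t$ hears exactly $c_{t-1}$ and $c_{t+1},\dots,c_n$. So the digraph is strongly connected.

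Let $g_t$ be the out-degree of $c_t$ plus one. Then $g_1=q+3$, $g_t=t+1+\kappa_t$ for $2\le t<n$, and $g_n=n+\kappa_n$. We may therefore choose $g_2,\dots,g_n$ freely among the even integers in $[2n,3n]$. This gives at least $(n/2)^{n-1}$ digraphs.

Let $a_t$ be the entry of $\mathbf a^*$ at $c_t$, and put $S_t=a_t+\dots+a_n$. Equation \eqref{eq:bal} at $c_t$ reads $g_ta_t=S_{t-1}$, for $1\le t\le n$. The ratios $r_t=S_{t-1}/S_t$ thus satisfy
\begin{equation}\label{eq:cf}
r_n=g_n,\qquad r_t=g_t-g_t/r_{t+1}\quad(t<n).
\end{equation}
Downward induction gives $g_t-2<r_t\le g_t$ for $2\le t\le n$. Indeed, $r_{t+1}>2n-2$ implies $0<g_t/r_{t+1}<3n/(2n-2)\le2$, as $n\ge4$.

So $g_t$ is the least even integer that is at least $r_t$, and then \eqref{eq:cf} determines $r_{t+1}$. Hence $r_2$ determines $g_2,\dots,g_n$. Moreover $a_0/a_1=g_1-S_1/a_1$ determines $r_2=S_1/(S_1-a_1)$. The ratio $a_0/a_1$ therefore takes a different value on each of our digraphs.

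Number the link from $c_0$ first at the observer. By (a), the ratio of its two outputs at time $T$ is $a_0/a_1$. These outputs are a function of the $2BT$ bits it has received, so $2^{2BT}\ge(n/2)^{n-1}$. Finally, $S_1/a_n=r_2\cdots r_n>(2n-2)^{n-1}$, and $S_1$ is a sum of $n$ weights.

\noindent\textbf{Proof of statement (c):} Join two nodes $u,v$ by one path from $u$ to $v$ and two paths from $v$ to $u$. Make the paths internally disjoint, each with at least $\lfloor(N-2)/3\rfloor$ interior nodes. Let $X,Y,Z$ be the outputs at time $k$ of the last interior nodes of the three paths, in that order.

Each output depends only on its node and the $k$ preceding nodes. These are interior nodes, with both degrees equal to $1$. So $X,Y,Z$ are independent and identically distributed. A balanced matrix is constant along each path, and requires $X=Y+Z>\max\{Y,Z\}$. By symmetry this has probability at most $1/3$.\hfill$\blacksquare$

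\subsection{Polynomial local computation}
Algorithm~\ref{alg:wb} examines exponentially many candidates. The next two results use computation per slot that is polynomial in $N$, $B$ and $k$. The first is within a factor $O(\log N)$ of T.\ref{thm:low}(c). By T.\ref{thm:low}(b), no convergent deterministic algorithm can match its bound on the weights.

\begin{theorem}\label{thm:rand}
On every digraph, Algorithm~\ref{alg:rand} settles almost surely, with integer weights in $[1,2m+1]$. Its settling time is $O(N+(N\log N)/B)$, both in expectation and with probability at least $1-N^{-2}$.
\end{theorem}
\begin{IEEEproof}
Call epoch $s$ \emph{good} if $2^s\ge N$ and all names are distinct. In a good epoch there is one root. By L.\ref{lem:flood} in Appendix~\ref{app:poly}, all nodes receive the same list, which describes a spanning tree directed away from the root and one directed towards it.

For each edge $(u,v)$, form the closed walk consisting of $\pi_u^{\rm out}$, the edge $(u,v)$ and $\pi_v^{\rm in}$. Formula \eqref{eq:walk} counts how often these $m$ walks traverse $(j,i)$. So the weights are balanced and lie in $[1,2m+1]$.

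Extending distinct names preserves their order. Hence all epochs after a good one are good. They produce the same trees and weights, because names enter the algorithm only through comparisons and each phase finishes within its allotted frames. The algorithm thus settles by the end of the first good epoch.

Let $s_0=\lceil\log N\rceil$. An epoch $s\ge s_0$ fails to be good with probability at most $N^22^{-4s}\le4^{-s}\le N^{-2}$. Epoch $s$ lasts $L_s=O(2^s(1+s/B))$ slots. The first $s_0$ epochs therefore take $O(N+(N\log N)/B)$ slots. Later epochs add at most $\sum_{s>s_0}4^{-(s-1)}L_s=O(1)$ to the expected settling time.
\end{IEEEproof}

\begin{proposition}[After \cite{SH,CRJH}]\label{prop:alg}
A deterministic algorithm with polynomial local computation settles by time $O(N+N^2\log(2\Delta)/B)$, where $\Delta$ is the largest in- or out-degree.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:poly}.\end{IEEEproof}

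\section{Distributed Quantized Average Consensus}\label{sec:ac}
Throughout this section $\ell=\ell_0$. Define
\[
Y=\max_i|y_i(0)|,\qquad \Lambda=\ell_0(\G,\mathbf 0)+2N\log(Y+2).
\]
The nodes know neither quantity, and they need no interval containing $\bar y$.

\begin{theorem}\label{thm:ac}
\begin{enumerate}
\item[(a)] If the inputs are integers and are used as labels in Algorithm~\ref{alg:wb}, then $z_i(k)=\bar y$ for all $i$ and all $k\ge38\Lambda/B$.
\item[(b)] For arbitrary real inputs, Algorithm~\ref{alg:ac} satisfies
\[
\max_i|y_i(k)-\bar y|\le2^{\,1-Bk/(3648N\lceil\log N\rceil^2)}
\]
at every time $k\ge2$ with $Bk\ge912\Lambda\log^2k$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof of statement (a):} By \eqref{eq:l0}, the network has length at most $\Lambda$. Apply C.\ref{cor:twin} and L.\ref{lem:twin}.

\noindent\textbf{Proof of statement (b):} Epoch $s$ lasts between $2^s$ and $3\cdot2^s$ slots. Since $\Lambda\ge NB$, the hypothesis on $k$ implies that at least one epoch has ended. If $s$ is the last completed epoch, then $2^s\le k<12\cdot2^s$. Therefore
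\begin{equation}\label{eq:epoch}
B2^s\ge76\Lambda s^2 .
\end{equation}
In particular $2^s\ge N$, so $u_0=\lceil\log N\rceil\le s$.

Consider a run $u$ of this epoch with $u_0\le u\le s$. Its labels satisfy $|x_i|+1\le2^{p_u}(Y+2)$, so its network has length at most $\Lambda+2Np_u$. By \eqref{eq:epoch}, the definition of $p_u$ and $N\le2^u$,
\[
\frac{38(\Lambda+2Np_u)}{B}\le\frac{2^s}{2u^2}+\frac{2^s}{2u^2}.
\]
The run is thus long enough for C.\ref{cor:twin}, and it returns the exact average of its labels. It follows that $\bar y\in J_u$.

Hence $J_{u_0}\cap\dots\cap J_s\ne\emptyset$, and \texttt{AC.2} selects some $v\le u_0$. Both the output and $\bar y$ lie in $J_{u_0}$, which has length $2^{-p_{u_0}}$. Since $2^s>k/12$ and $2^{u_0}<2N$, we have $p_{u_0}\ge Bk/(3648Nu_0^2)-1$.\hfill$\blacksquare$

\section{Conclusions}\label{sec:con}
One broadcast bit per slot suffices for anonymous nodes to balance any strongly connected digraph exactly, in time nearly linear in its number of edges. The bound is optimal among convergent deterministic algorithms on range digraphs. It is optimal up to a logarithm when $m=O(N)$, and randomization comes within a logarithm of optimal on all digraphs.

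Two questions remain open. For dense digraphs without geometric structure, the deterministic one-bit complexity lies between $\Omega(N\log N)$ and $O(N^2)$. We also do not know whether a deterministic algorithm can attain T.\ref{thm:wb} with polynomial local computation. As it stands, Algorithm~\ref{alg:wb} establishes a communication bound and is not a practical protocol, and we report no simulations.

\appendices
\section{Intermediate Results in the Proof of Theorem~\ref{thm:wb}}\label{app:wb}
\subsection{Proof of Lemma~\ref{lem:twin}}
Partition the disjoint union of the two networks by views at depth $r$. The partition at depth $r+1$ refines the one at depth $r$, and once two consecutive partitions coincide, all later ones do. There are at most $2n$ nodes, so the partition at depth $2n$ is the partition into twins. This proves the first claim.

Now let $v$ and $v'$ be twins. All nodes of a class $c$ have the same label, the same out-degree $d_c$, and the same number $M_{cc'}$ of in-neighbors in each class $c'$.

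Every class meets both networks. Indeed, take a path from any node $j$ of $\G$ to $v$. Walking backwards from $v'$ through in-neighbors of matching classes leads to a node of $\G'$ in the class of $j$. The converse is symmetric. Strong connectivity also makes $M$ irreducible.

Let $D=\operatorname{diag}(d_c)$, and let $\zeta_c>0$ count the nodes of $\G$ in class $c$. Counting the edges whose tail lies in each class gives $\zeta^\top M=\zeta^\top D$. The class counts $\zeta'$ of $\G'$ satisfy the same equation. By the Perron--Frobenius theorem, $1$ is the Perron root of $MD^{-1}$ and is simple. So $\zeta$ and $\zeta'$ are proportional, and the average labels agree.

The same theorem shows that the solutions of $M\alpha=D\alpha$ form a line spanned by a positive vector. The system is integral, so we may take $\alpha$ integral with greatest common divisor $1$. Giving each node the entry of its class solves \eqref{eq:bal} in both digraphs. Every entry of $\alpha$ occurs in each of them, so these solutions are $\mathbf a^*(\G)$ and $\mathbf a^*(\G')$.\hfill$\blacksquare$

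\subsection{Proof of Lemma~\ref{lem:len}}
We use Warren's theorem \cite{War}: if $s\ge v$, then $s$ real polynomials of degree at most $d$ in $v$ variables realize at most $(4eds/v)^v$ sign patterns without zero entries.

After a slight enlargement of its ranges, a range digraph is determined by the nonzero signs of the $N(N-1)$ quadratics $\rho_i^2-\|p_i-p_j\|^2$ in $3N$ variables. For $N\ge4$ there are thus at most $(8e(N-1)/3)^{3N}\le(8N)^{3N}$ range digraphs on $N$ nodes. The bound $(8N)^{3N}$ is trivial for $N\le3$.

Summing separately over each value of $m$ and over the range digraphs gives
\[
\sum_{\G\text{ on }N\text{ nodes}}2^{-\beta(\G)}\le N(N-1)+1\le N^2 .
\]
At most $2^{t+1}$ integers $x$ have $\lfloor\log(|x|+1)\rfloor=t$. The sum over each label therefore contributes a factor of at most $\sum_{t\ge0}2^{t+1}2^{-2t-2}=1$. Hence
\[
\sum_{\Hh}2^{-\ell_0(\Hh)}\le\sum_{N\ge2}N^2(2N)^{-N}<1 .
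\]
The lower bound in A.\ref{as:len} is immediate from \eqref{eq:l0}. A bound on $\ell_0$ bounds $N$ and the labels, and being a range digraph is decidable by Tarski's procedure for the reals \cite{Tar}. So the required lists are computable.

Finally, $\beta(\G)\le m\log(eN^2/m)$. The right side increases with $m$ on $[N,N^2]$, so it is at least $N\log N$. This gives the general estimate. The estimate for range digraphs follows from $\beta(\G)\le3N\log(8N)$.\hfill$\blacksquare$

\section{Auxiliary Results for Polynomial Local Computation}\label{app:poly}
\begin{lemma}\label{lem:flood}
In a good epoch of Algorithm~\ref{alg:rand}, the root obtains one record of every node, and every node receives the root's list. Taken over the non-root nodes $j$ of this list, the edges $(\mathrm{pred}(j),j)$ and $(j,\mathrm{succ}(j))$ form spanning trees directed away from and towards the root, respectively.
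\end{lemma}
\begin{IEEEproof}
In \texttt{R.1}, the largest name first reaches a node at distance $\delta$ from the root in frame $\delta$, from a node at distance $\delta-1$. This gives the first tree.

For \texttt{R.2} we use the argument of \cite{Top}. Fix $j$. We claim that after $t$ frames, a node $i$ at distance $\delta$ from $j$ has sent a record of $j$ or at least $t-\delta$ records. This is clear if $t=0$ or $\delta=0$.

Otherwise, suppose that after $t-1$ frames $i$ has sent neither a record of $j$ nor $t-\delta$ records. By induction it has sent exactly $t-1-\delta$ records. An in-neighbor at distance $\delta-1$ from $j$ has by then sent a record of $j$, or records of at least $t-\delta$ distinct nodes. In either case $i$ holds an unsent record, and sends one in frame $t$. This proves the claim. At $t=2N$ we have $t-\delta>N$, so every list is complete.

In the list of any node $i$, each record of a node $j\ne i$ has $(j,\mathrm{succ}(j))\in\mathcal E$ and is preceded by a record of $\mathrm{succ}(j)$. This follows by induction on time. If the field was blank on arrival, then $j$ was the sender and $\mathrm{succ}(j)=i$. Otherwise the sender had already sent a record of $\mathrm{succ}(j)$. Applied to the root, this property gives the second tree.

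In \texttt{R.3}, a node at distance $\delta\ge1$ from the root first receives the $t$th record in frame $t+\delta-1\le2N$.
\end{IEEEproof}

\noindent\textbf{Proof of Proposition~\ref{prop:alg}:} Define the integer matrix $L$ by $(L\mathbf u)_i=d_i^+u_i-\sum_{j\in\mathcal N_i^-}u_j$, and let $\mathbf u(t)=L^t\mathbf 1$. Then $|u_i(t)|\le(2\Delta)^t$.

Node $i$ sends $u_i(0),u_i(1),\dots$ in a self-delimiting binary code, each term preceded by a nonzero symbol. It sends $0$ while waiting for the terms it needs from its in-neighbors. Once all terms of index below $t$ are delivered, those of index $t$ take $O(1+t\log(2\Delta)/B)$ further slots. So all terms with $t<2N$ arrive within the stated time.

The kernel of $L$ is spanned by $\mathbf a^*$, and $\mathbf 1^\top L=\mathbf 0^\top$. Hence $L$ restricts to an invertible map of $\mathbf 1^\perp$. Write $\mathbf 1=c\,\mathbf a^*+\mathbf v$, with $c=N/(\mathbf 1^\top\mathbf a^*)>0$ and $\mathbf v\in\mathbf 1^\perp$. The sequence $(L^t\mathbf v)_j$ has a minimal polynomial $f(z)=\sum_tf_tz^t$ with $f_0\ne0$.

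The sequence $u_j(t)$ differs from it only by the addition of $ca_j^*$ at $t=0$. Since $z$ and $f$ are coprime, the minimal polynomial of $u_j(t)$ is $zf(z)$, and
\[
\frac1{f_0}\sum_tf_t\,u_j(t)=c\,a_j^* .
\]
By the Cayley--Hamilton theorem, $zf(z)$ has degree at most $N$. The Berlekamp--Massey algorithm \cite{Mas} therefore recovers it from any prefix of at least $2N$ terms.

Each listener of $j$ applies this computation to the terms received so far. It outputs the result if that is defined and positive, and $1$ otherwise. Once $2N$ terms have arrived on every link, the weights equal $c\,\A^*(\G)$ forever.\hfill$\blacksquare$

\end{document}
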